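\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\tL}{\tilde\Lambda}

\title{Identifiability for all parameters of models of molecular evolution\\ with Gamma-distributed rates and invariable sites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evolutionary trees are routinely inferred under a general time-reversible Markov model in which each site has its own random rate. For the standard choice of a Gamma distribution together with invariable sites (GTR+$\Gamma$+I), identifiability is known for generic parameters, but the known results leave out, among others, the Jukes--Cantor model. We prove that with three or more character states the model is identifiable for \emph{all} parameters on every tree with at least four taxa. With two states, five taxa suffice if the state frequencies are unequal and six if they are equal. All three numbers are best possible. We also prove that GTR+$\Gamma$, with either continuous or discretized rates, is identifiable from triples of taxa for all parameters and any number of states, apart from the 2-state symmetric model. Finally, arbitrary mixtures of $m$ Gamma distributions and point masses are identifiable for all parameters once the number of taxa exceeds a bound depending only on $m$.
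\end{abstract}

\section{Introduction}

Likelihood and Bayesian methods in phylogenetics describe each site of a sequence alignment by a Markov process running along a tree, of which only the states at the leaves are seen. Since sites evolve at very different speeds, the rate matrix at each site is multiplied by a random factor, whose distribution $\mu$ is estimated along with the tree. The usual ingredients are a general time-reversible (GTR) rate matrix, a Gamma distribution of rates ($\Gamma$), and a class of invariable sites (I).

Such inference can be consistent only if the distribution of site patterns determines the parameters. This is false when $\mu$ is unrestricted \cite{SSH}, so it has to be proved for each family of rate distributions. A proof for generic parameters does not finish the matter. The submodels among which practitioners choose are defined by equalities between parameters, and so they may lie entirely inside the set that a generic theorem discards.

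Allman, An\'e and Rhodes \cite{AAR} proved that the $\kappa$-state GTR+$\Gamma$ model is identifiable from triples of taxa for generic parameters, and for all parameters if $\kappa=4$. Wu and Susko \cite{WS} showed that pairs of taxa are enough when there are two distinct non-zero eigenvalues and two distinct distances between taxa. For GTR+$\Gamma$+I, an argument of Rogers \cite{Rog} was shown in \cite{AAR} to have a gap. Chai and Housworth \cite{CH} closed it, and thereby established generic identifiability. This argument compares pairs of taxa, and needs several distinct eigenvalues and several distinct distances. In particular, it does not apply on any tree to rate matrices with a single non-zero eigenvalue, such as those of the Jukes--Cantor and F81 models. For these, pairs of taxa need not determine the tree topology even in the absence of invariable sites \cite{Steel}.

Whether GTR+$\Gamma$+I is identifiable for all parameters was left open in \cite[Section 7]{AAR}. Our main result answers this question for every number of states and of taxa.

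\begin{theorem}\label{thm:main}
The $\kappa$-state GTR+$\Gamma$+I model, with state distribution $\bpi$, is identifiable for all parameters on trees with $n\ge n_0$ taxa, where
\[
n_0=\begin{cases}
4&\text{if }\kappa\ge3,\\
5&\text{if }\kappa=2\text{ and }\bpi\ne(1/2,1/2),\\
6&\text{if }\kappa=2\text{ and }\bpi=(1/2,1/2).
\end{cases}
\]
The joint distributions of sets of $n_0$ taxa suffice. In each of the three cases, and for every $\kappa$ in the first, there are non-identifiable parameters on $n_0-1$ taxa.
\end{theorem}

Here `all parameters' allows repeated eigenvalues, non-binary trees, pendant edges of length zero, and any coincidences among edge lengths. We call the third case the \emph{2-state symmetric model}.

Without invariable sites, we remove the genericity assumption from the theorem of \cite{AAR} for every $\kappa$, and replace the Gamma family by any \emph{star-ordered} one. This means a family of mean-one distributions on $(0,\infty)$ in which the ratio of any two quantile functions is monotone.

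\begin{theorem}\label{thm:star}
Let $\mu$ range over a star-ordered family, for instance the Gamma distributions, or their discretizations into a fixed number $m\ge2$ of classes by means or by medians. Then for every $\kappa\ge2$ the GTR+$\mu$ model is identifiable from the joint distributions of triples of taxa, for all parameters other than those of the 2-state symmetric model. The latter is identifiable from the joint distributions of quadruples of taxa.
\end{theorem}

The discretized Gamma distribution of Yang \cite{Yang} is the one that software implements. Its identifiability, with and without invariable sites, was also posed as a problem in \cite{AAR}. The version with invariable sites is covered by our last result, as are models with $m$ freely chosen rates and weights.

\begin{theorem}\label{thm:mix}
For every $m$ there is a number $N(m)$ with the following property. If $\mu$ ranges over all mean-one mixtures of at most $m$ Gamma distributions and point masses, then for every $\kappa\ge 2$ the GTR+$\mu$ model is identifiable for all parameters on trees with at least $N(m)$ taxa.
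\end{theorem}

We do not obtain an explicit value of $N(m)$. Earlier results on finite mixtures, such as \cite{AR,RS}, allow the classes to have unrelated substitution processes, but hold for generic parameters. Mossel and Roch \cite{MR} identify large trees under non-parametric rate distributions, with a number of taxa that depends on bounds imposed on the edge lengths and on $\mu$. Theorem \ref{thm:mix} needs no such bounds.

\medskip

Our proofs start from two earlier ideas: the spectral description of 3-taxon distributions in \cite{AAR}, and Rogers' comparison of two rate distributions by composing one Laplace transform with the inverse of the other. To these we add an eigenvalue inequality valid for every $\kappa$, which replaces the classification of exceptional matrices carried out in \cite{AAR} for $\kappa=4$, and arguments that compare different sets of three or more taxa without assuming that the two competing trees have the same topology.

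Section \ref{sec:prelim} fixes notation and reduces each theorem to the identification of $\mu$. Section \ref{sec:alg} contains the arguments that apply to every rate distribution. Theorem \ref{thm:star} is proved in Section \ref{sec:star}. Theorem \ref{thm:main} is proved for $\kappa\ge3$ in Section \ref{sec:GI}, and Section \ref{sec:exc} treats two states and the sharpness of $n_0$. Section \ref{sec:mix} proves Theorem \ref{thm:mix}, and Section \ref{sec:open} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{The model}

We use the parameter space of \cite{AAR}. A parameter choice $\theta$ consists of:
\begin{enumerate}
\item An unrooted tree $T$ with leaves $1,\dots,n$ and internal vertices of valence at least 3. Internal edges have positive lengths, pendant edges have non-negative lengths, and the path length $d_{ij}$ between distinct leaves is positive.
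\item A positive probability vector $\bpi$ on $\kappa$ states, and a rate matrix $Q=(q_{uv})$ with positive off-diagonal entries and zero row sums, such that $\diag(\bpi)Q$ is symmetric with trace $-1$.
\item A distribution $\mu$ on $[0,\infty)$ with mean 1, taken from a prescribed family.
\end{enumerate}
A site draws a rate $r$ from $\mu$, and then evolves on $T$ by the stationary Markov process with transition matrix $e^{rtQ}$ on an edge of length $t$. We write $X_i$ for the state at leaf $i$. The choice $\theta$ is \emph{identifiable} if no other choice, on any tree with the same taxa, gives the same distribution of $(X_1,\dots,X_n)$. Marginalizing to a subset of the taxa gives the same model on the induced subtree.

By the \emph{distances} of $T$ we mean the distinct values among the $d_{ij}$. The \emph{legs} of a triple of taxa are the three edge lengths of the tree it induces. At most one leg is zero.

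\subsection{Eigenspaces of $Q$}

We view vectors in $\R^\kappa$ as functions of the state, multiply them entrywise, and put $\av f=\sum_u\pi_uf_u$. The matrix $-Q$ is self-adjoint for the inner product $\av{fg}$, and its Dirichlet form is
\begin{equation}\label{eq:dir}
\mathcal E(f)=-\av{f\,Qf}=\frac12\sum_{u\ne v}\pi_uq_{uv}(f_u-f_v)^2 .
\end{equation}
Hence $\R^\kappa$ is the orthogonal sum of $\R\one$ and the eigenspaces $V_\lambda$ of $-Q$ with $\lambda>0$. From now on, \emph{eigenvalue} means one of these positive numbers, counted without multiplicity. The largest is denoted by $\Lambda$.

\begin{definition}
A triple $(\lambda_1,\lambda_2,\lambda_3)$ of eigenvalues, not necessarily distinct, is \emph{linked} if $\av{f_1f_2f_3}\ne0$ for some $f_i\in V_{\lambda_i}$. An eigenvalue $\lambda$ is \emph{self-linked} if $(\lambda,\lambda,\lambda)$ is linked.
\end{definition}

Being linked does not depend on the order of the triple. It corresponds to the condition $\nu_{ijk}\ne0$ of \cite{AAR}.

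\subsection{Comparison of Laplace transforms}

Let $L(x)=\E(e^{-rx})$ for $x\ge0$. This function is strictly decreasing. For $\Gamma$+I rates,
\[
L(x)=p+(1-p)(1+\beta x)^{-\alpha},\qquad 0\le p<1,\quad\alpha>0,\quad\beta=\frac1{\alpha(1-p)}.
\]

We will always compare two parameter choices $\theta$ and $\tilde\theta$, and a tilde marks whatever belongs to the second. Following \cite{Rog}, let
\[
\varphi=\tilde L^{-1}\circ L,\qquad\text{and put}\quad\psi(x)=\varphi(x)/x\quad(x>0).
\]
The function $\varphi$ is defined on the interval $I=\{x\ge0: L(x)>\tilde\mu(\{0\})\}$. It is strictly increasing, is analytic in the interior of $I$, and has $\varphi(0)=0$ and $\varphi'(0)=1$. An equality $L(x)=\tilde L(\tilde x)$ says exactly that $x\in I$ and $\varphi(x)=\tilde x$. Exchanging $\theta$ and $\tilde\theta$ replaces $\varphi$ by its inverse.

\subsection{Reduction to the rate distribution}

\begin{lemma}\label{lem:red}
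Suppose $\theta$ and $\tilde\theta$ give the same distribution for every pair of taxa. Then $\bpi=\tilde\bpi$, and $Q$ and $\tilde Q$ have the same eigenspaces. If $\tl$ denotes the eigenvalue of $-\tilde Q$ on $V_\lambda$, then
\begin{equation}\label{eq:pair}
\varphi(\lambda d_{ij})=\tl\tilde d_{ij}\qquad\text{for all $\lambda$ and all $i\ne j$.}
\end{equation}
If moreover $\mu=\tilde\mu$, then $\theta=\tilde\theta$.
\end{lemma}

\begin{proof}
The distribution at one leaf is $\bpi$. The matrix of conditional probabilities of $X_j$ given $X_i$ is $\E(e^{rd_{ij}Q})$, which fixes $\one$ and acts on $V_\lambda$ by $L(\lambda d_{ij})$. As $L$ is injective, this matrix has exactly the eigenspaces of $Q$. The same holds for $\tilde Q$, and \eqref{eq:pair} follows.

If $\mu=\tilde\mu$, then $\lambda d_{ij}=\tl\tilde d_{ij}$, so $\tilde Q$ is a multiple of $Q$. The normalization gives $\tilde Q=Q$, and then $\tilde d_{ij}=d_{ij}$. These numbers determine the tree and its edge lengths \cite[Chapter 7]{SS}.
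\end{proof}

It is therefore enough to show that $\mu=\tilde\mu$, and for this we may restrict attention to any convenient subset of the taxa. Note that by \eqref{eq:pair} the correspondences $\lambda\mapsto\tl$ and $d_{ij}\mapsto\tilde d_{ij}$ preserve both equalities and strict inequalities.

\section{Algebraic arguments}\label{sec:alg}

In this section the rate distributions are arbitrary. We first record the equations for $\varphi$ that come from more than two taxa. Part (a) is Proposition 1 of \cite{AAR} in our notation.

\begin{proposition}\label{prop:eqs}
Suppose $\theta$ and $\tilde\theta$ give the same joint distribution.
\begin{enumerate}
\item[(a)] If $(\lambda_1,\lambda_2,\lambda_3)$ is linked and a triple of taxa has legs $a,b,c$, then
\begin{equation}\label{eq:triple}
\varphi(\lambda_1a+\lambda_2b+\lambda_3c)=\tl_1\tilde a+\tl_2\tilde b+\tl_3\tilde c .
\end{equation}
\item[(b)] If $T$ has only one distance $2t$, then $\varphi(k\lambda t)=k\tl\tilde t$ for every $\lambda$ and every even $k\le n$.
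\item[(c)] Suppose $T$ is the quartet tree $12|34$ with all pendant edges of length $a$, and let $D=d_{13}$. If there are $f\in V_\Lambda$ and $g\in V_\lambda$ with $0\ne fg\in V_\lambda$, then
\[
\varphi(\lambda D+j\Lambda a)=\tl\tilde D+j\tL\tilde a\qquad(j=0,1,2).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
On a star tree with edge lengths $t_1,\dots,t_k$, conditioning on $r$ and on the central state shows that for $f_i\in V_{\lambda_i}$,
\begin{equation}\label{eq:starmom}
\E\Big(\prod_i f_i(X_i)\Big)=\av{f_1\cdots f_k}\,L\Big(\sum_i\lambda_it_i\Big).
\end{equation}
The first factor on the right is the same for $\theta$ and $\tilde\theta$, and cancelling it gives (a). In (b), $\tilde T$ also has only one distance, so both trees are stars with equal edges. We take all $f_i$ equal to one non-zero $f\in V_\lambda$, for which $\av{f^k}>0$.

On the tree $12|34$, with internal edge length $t_0$, the same conditioning gives
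\begin{equation}\label{eq:quartmom}
\E\Big(\prod_{i=1}^4f_i(X_i)\Big)=\E\Big(e^{-r\sum_{i=1}^4\lambda_it_i}\,\av{f_1f_2\;e^{rt_0Q}(f_3f_4)}\Big).
\end{equation}
In (c), $\tilde T$ has the same form as $T$, since its pairwise distances satisfy the same equalities and inequalities. The case $j=0$ is \eqref{eq:pair}. As $\av{g\cdot f\cdot fg}>0$, the triple $(\lambda,\Lambda,\lambda)$ is linked, and $j=1$ is (a) for the taxa $1,2,3$, whose legs are $a,a,D-a$. For $j=2$, take $f_1=f_3=g$ and $f_2=f_4=f$, so that \eqref{eq:quartmom} equals $\av{f^2g^2}L(\lambda D+2\Lambda a)$.
\end{proof}

Next we show that there is a linked triple satisfying the strict triangle inequality. For $\kappa=4$ this can be read off from Sections 5 and 6 of \cite{AAR}.

\begin{proposition}\label{prop:triangle}
Except in the 2-state symmetric model, there is a linked triple $(\lambda_1,\lambda_2,\Lambda)$ with $\lambda_1+\lambda_2>\Lambda$.
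\end{proposition}

\begin{proof}
Take $f\in V_\Lambda$ with $\av{f^2}=1$. If $f^2$ is not constant, it has a non-zero component in some $V_\lambda$, and $(\lambda,\Lambda,\Lambda)$ is the required triple.

Otherwise $f$ has entries $\pm1$. Since $\av f=0$ and the 2-state symmetric model is excluded, $\kappa\ge3$. The equation $Qf=-\Lambda f$ reads
\begin{equation}\label{eq:cross}
2\sum_{v:\,f_v\ne f_u}q_{uv}=\Lambda\qquad\text{for every state }u.
\end{equation}
Choose an eigenvector $g\in V_{\lambda_1}$ orthogonal to $f$, with $\av{g^2}=1$. Then $h=fg$ has $\av h=0$ and $\av{h^2}=1$, and
\[
(g_u-g_v)^2+(h_u-h_v)^2=\begin{cases}2g_u^2+2g_v^2&\text{if }f_u\ne f_v,\\ 2(g_u-g_v)^2&\text{if }f_u=f_v.\end{cases}
\]
Some term of the second kind is positive, since $g$ is not in the span of $\one$ and $f$. By \eqref{eq:dir}, reversibility and \eqref{eq:cross},
\[
\lambda_1+\mathcal E(h)>\sum_{f_u\ne f_v}\pi_uq_{uv}(g_u^2+g_v^2)=2\sum_u\pi_ug_u^2\sum_{v:\,f_v\ne f_u}q_{uv}=\Lambda .
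\]
Now $\mathcal E(h)$ is a weighted mean of the eigenvalues in whose eigenspaces $h$ has a non-zero component. One of them, $\lambda_2$, therefore exceeds $\Lambda-\lambda_1$, and $(\lambda_1,\lambda_2,\Lambda)$ is linked because $h=fg$.
\end{proof}

The 2-state symmetric model has one eigenvalue $\lambda$ and no linked triple. For it we use the familiar path-set formula \cite{Hendy}. For a set $S$ of taxa of even size, let $\ell(S)$ be $\lambda$ times the total length of the edges of $T$ having an odd number of elements of $S$ on each side. With $f=(1,-1)$, the products of the values of $f$ at the two ends of the edges are independent given $r$, with mean $e^{-r\lambda t}$ on an edge of length $t$. Hence $\E(\prod_{i\in S}f(X_i))=L(\ell(S))$, and if $\theta,\tilde\theta$ give the same distribution then
\begin{equation}\label{eq:even}
\varphi(\ell(S))=\tilde\ell(S).
\end{equation}
However $S$ is divided into pairs, the edges counted by $\ell(S)$ are those lying on an odd number of the paths joining the pairs. Thus $\ell$ is subadditive on disjoint sets, and it is additive on pairs that are \emph{separated} in $T$, meaning that their paths share no edge. Every even set can be divided into separated pairs: take a pairing whose paths use the fewest edges in total.

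\section{Identifiability for star-ordered families}\label{sec:star}

We first verify that the families named in Theorem \ref{thm:star} are star-ordered. For the continuous Gamma family this is classical \cite{vZ}. The discretization of \cite{Yang} replaces the quantile function on each interval $((i-1)/m,i/m)$ by its mean there, or by its value at the midpoint, and then rescales to mean 1.

\begin{lemma}\label{lem:gamma}
The Gamma family is star-ordered. For each $m\ge2$ so is each of its two discretizations, and in these, distinct shape parameters give distinct distributions.
\end{lemma}

\begin{proof}
Let $q,\tilde q$ be the quantile functions for shapes $\alpha\ne\tilde\alpha$. For $\sigma>0$, let $F,G$ be the distribution functions with quantile functions $q,\sigma\tilde q$. The logarithm of $F'/G'$ is $(\alpha-\tilde\alpha)\log r$ plus an affine function of $r$, so $F'-G'$ has at most two zeros. Since $F-G$ vanishes at $0$ and at $\infty$, Rolle's theorem allows it at most one zero in between. Thus $q/\tilde q$ takes each value $\sigma$ at most once, and being continuous it is strictly monotone.

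Up to a common factor, the ratio of the $i$th discretized rates is a weighted mean, or a value, of $q/\tilde q$ on the $i$th interval. It is therefore strictly monotone in $i$.
\end{proof}

The next lemma is a standard sign-change argument.

\begin{lemma}\label{lem:mono}
If $\mu\ne\tilde\mu$ belong to a star-ordered family, then $\psi$ is strictly monotone on $(0,\infty)$.
\end{lemma}

\begin{proof}
Here $I=[0,\infty)$, and it suffices to show that $\psi$ is injective. Suppose $\psi(x_1)=\psi(x_2)=\sigma$ with $x_1<x_2$. Let $q,\tilde q$ be the quantile functions of $\mu,\tilde\mu$, and let $F,G$ be the distribution functions with quantile functions $q,\sigma\tilde q$. Integrating $L(x_i)=\tilde L(\sigma x_i)$ by parts gives
\begin{equation}\label{eq:FG}
\int_0^\infty e^{-x_ir}\big(F(r)-G(r)\big)\,dr=0\qquad(i=1,2).
\end{equation}
If $q-\sigma\tilde q$ does not change sign, neither does $F-G$, and so $F=G$. Otherwise it changes sign once. Say $q\le\sigma\tilde q$ on $(0,u_0)$ and $q\ge\sigma\tilde q$ on $(u_0,1)$, the other case being symmetric. With $r_0=\sigma\tilde q(u_0)$ we then have $F\ge G$ on $[0,r_0)$ and $F\le G$ on $[r_0,\infty)$. So
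\[
\big(e^{-x_2(r-r_0)}-e^{-x_1(r-r_0)}\big)\big(F(r)-G(r)\big)\ge0,
\]
and by \eqref{eq:FG} this has integral zero. Again $F=G$. Comparing means gives $\sigma=1$, and hence $\mu=\tilde\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:star}]
Suppose $\mu\ne\tilde\mu$. Exchanging $\theta$ and $\tilde\theta$ if necessary, we may assume that $\psi$ is strictly increasing.

Outside the 2-state symmetric model, Proposition \ref{prop:triangle} gives a linked triple with $\lambda_1\le\lambda_2\le\lambda_3<\lambda_1+\lambda_2$. Take three taxa with legs $a\le b\le c$, so that $b>0$. As in \cite[Section 6]{AAR}, consider
\begin{gather*}
x_1=\lambda_1(b+c),\qquad x_2=\lambda_2(a+c),\qquad x_3=\lambda_3(a+b),\\
y=\lambda_2a+\lambda_3b+\lambda_1c,\qquad z=\lambda_3a+\lambda_1b+\lambda_2c .
\end{gather*}
The identity $y+z=x_1+x_2+x_3$ holds with and without tildes. Let $w=\max(x_1,x_3)$ and $G(x)=\varphi(x)-\psi(w)x$. By \eqref{eq:pair} and \eqref{eq:triple},
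\begin{equation}\label{eq:five}
G(y)+G(z)=G(x_1)+G(x_2)+G(x_3).
\end{equation}
The orderings give $y,z\ge x_1$ and $z>x_2$, and $\lambda_3<\lambda_1+\lambda_2$ gives $y,z>x_3$. Now $G(x)=x(\psi(x)-\psi(w))$ is negative on $(0,w)$, zero at $w$, and strictly increasing afterwards. Therefore $G(z)\ge G(x_2)$, $G(y)>G(x_3)$ and $0\ge G(x_1)$, which contradicts \eqref{eq:five}.

In the 2-state symmetric model, divide four taxa into pairs $P,P'$ separated in $T$. By \eqref{eq:even},
\begin{equation}\label{eq:subadd}
\varphi\big(\ell(P)+\ell(P')\big)=\tilde\ell(P\cup P')\le\tilde\ell(P)+\tilde\ell(P')=\varphi(\ell(P))+\varphi(\ell(P')),
\end{equation}
which is impossible when $\psi$ is strictly increasing. So $\mu=\tilde\mu$ in both cases, and Lemma \ref{lem:red} applies.
\end{proof}

\section{Identifiability with invariable sites ($\kappa\ge3$)}\label{sec:GI}

Throughout this section and the next, $\mu\ne\tilde\mu$ are $\Gamma$+I distributions, labeled so that $p\ge\tilde p$. Then $I=[0,\infty)$. The function $\psi$ need no longer be monotone, and we begin by describing its shape.

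\subsection{The shape of $\varphi$}

\begin{definition}
A continuous function $g$ on $(0,\infty)$ is \emph{peaked} if there is an $x_0\in[0,\infty]$, its \emph{peak}, such that $g$ is strictly increasing on $(0,x_0)$ and strictly decreasing on $(x_0,\infty)$.
\end{definition}

A peaked function takes no value three times. If $x<y$ and $g(x)\ge g(y)$, then $y$ lies beyond the peak. If $x<y$ and $g(x)\le g(y)$, then $x$ lies before the peak, and $g\ge g(x)$ on $[x,y]$.

The statement about $\varphi'$ in the next lemma is due to Rogers \cite{Rog}, and the one about $R_\tau$ is a form of the step supplied by Chai and Housworth \cite{CH}. We include a short proof of both.

\begin{lemma}\label{lem:shape}
The functions $\varphi'$ and $\psi$ are peaked. For $\tau>1$ the function $R_\tau(x)=\varphi(\tau x)/\varphi(x)$ is peaked, and any value that it takes twice exceeds $\tau$.
\end{lemma}

\begin{proof}
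We first observe that if $g$ and $w>0$ are smooth on $[0,\infty)$ and $g$ is peaked, then so is the running average $\int_0^xgw\big/\int_0^xw$. Indeed, its derivative has the sign of $\int_0^x(g(x)-g(s))w(s)\,ds$. This integral is positive up to the peak of $g$, and is strictly decreasing afterwards because its derivative is $g'(x)\int_0^xw$.

Put $y=1+\beta x$, $B=(1-p)/(1-\tilde p)>0$ and $A=1-B\ge0$. Then
$\tilde\beta\varphi(x)=(A+By^{-\alpha})^{-1/\tilde\alpha}-1$, and differentiation gives
\begin{equation}\label{eq:H}
g(x):=\frac{x\varphi''(x)}{\varphi'(x)}=\Big(1-\frac1y\Big)H(y),\qquad
H(y)=\frac{\alpha(1+1/\tilde\alpha)B}{Ay^\alpha+B}-(\alpha+1).
\end{equation}
If $A=0$, then $H$ is the constant $\alpha/\tilde\alpha-1$, which is non-zero as $\mu\ne\tilde\mu$. If $A>0$, then $H$ is strictly decreasing and eventually negative. In either case $\varphi'$ is peaked, and so is its running average $\psi$.

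We claim that $g$ is also peaked. This is clear if $A=0$, so let $A>0$. Where $H\le0$, $g$ is strictly decreasing. On the interval where $H>0$, if there is one, write $y=e^v$. There $g$ is the product of
\[
1-e^{-v},\qquad \alpha(1+1/\tilde\alpha)B-(\alpha+1)(Ae^{\alpha v}+B),\qquad (Ae^{\alpha v}+B)^{-1},
\]
each of which is positive and log-concave in $v$, the first strictly so. Since $g$ vanishes at both ends of this interval, it increases and then decreases on it. This proves the claim.

As $(x\varphi')'=(1+g)\varphi'$, the function $\varepsilon=x\varphi'/\varphi$ is a running average of $1+g$, and is peaked, say at $x_0$. The derivative of $R_\tau$ has the sign of $\varepsilon(\tau x)-\varepsilon(x)$. This is positive for $x\le x_0/\tau$, negative for $x\ge x_0$, and strictly decreasing in between. So $R_\tau$ is peaked. A value taken twice is taken once before the peak, and hence exceeds $R_\tau(0+)=\tau$.
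\end{proof}

\subsection{Constraints from triples of taxa}

For the rest of this section we assume that $\theta$ and $\tilde\theta$ give the same joint distribution. The next two propositions use only \eqref{eq:pair} and \eqref{eq:triple}. The first restricts the tree, and the second restricts the rate matrix.

\begin{proposition}\label{prop:balanced}
If some eigenvalue is self-linked, then in the subtree of $T$ induced by any four taxa, the four pendant edges have equal lengths.
\end{proposition}

\begin{proof}
For $\mathbf x=(x_1,x_2,x_3)$ put $s=(x_1+x_2+x_3)/2$. On the convex set $\Omega=\{\mathbf x: 0<x_i\le s\text{ for all }i\}$ define
\[
F(\mathbf x)=\varphi(x_1)+\varphi(x_2)+\varphi(x_3)-2\varphi(s).
\]
If $\lambda$ is self-linked, then by \eqref{eq:pair} and \eqref{eq:triple} every triple of taxa gives a zero $\lambda(d_{ij},d_{ik},d_{jk})$ of $F$ in $\Omega$.

We claim that at every zero of $F$ in $\Omega$, the derivative $\partial F/\partial x_i=\varphi'(x_i)-\varphi'(s)$ is positive unless $x_i=s$. Let $x_1$ be the smallest coordinate, so that $x_1<s$, and suppose $\varphi'(x_1)\le\varphi'(s)$. Then $\varphi'$ is strictly increasing on $(0,x_1]$ and is at least $\varphi'(x_1)$ on $[x_1,s]$. As $(s-x_2)+(s-x_3)=x_1$,
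\[
\varphi(x_1)<x_1\varphi'(x_1)\le\int_{x_2}^s\varphi'+\int_{x_3}^s\varphi'=2\varphi(s)-\varphi(x_2)-\varphi(x_3),
\]
contrary to $F=0$. Thus $\varphi'(x_1)>\varphi'(s)$. Since $\varphi'$ is peaked, it exceeds $\varphi'(s)$ on all of $[x_1,s)$, which proves the claim.

A differentiable function on an interval whose derivative is positive at each of its zeros has at most one zero. At most one coordinate of a point of $\Omega$ equals $s$, so $F$ has at most one zero on any segment in $\Omega$ of direction $(1,1,0)$.

Label the four taxa so that they induce the tree $12|34$, with pendant lengths $t_1,\dots,t_4$ and internal length $t_0\ge0$. The zeros $\lambda(d_{13},d_{14},d_{34})$ and $\lambda(d_{23},d_{24},d_{34})$ differ by $\lambda(t_2-t_1)(1,1,0)$. Hence $t_1=t_2>0$, and in the same way $t_3=t_4>0$. With $D=t_1+t_0+t_3$, we now have the zeros $\lambda(2t_1,D,D)$ and $\lambda(2t_3,D,D)$. Since $x_1<s$ along the segment joining them, they too coincide, and $t_1=t_3$.
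\end{proof}

\begin{proposition}\label{prop:two}
Suppose $Q$ has at least two eigenvalues and $T$ has at least two distances. Then:
\begin{enumerate}
\item[(a)] There are exactly two eigenvalues $\lambda<\Lambda$ and exactly two distances $d<D$, and they satisfy $\tl/\lambda<\tL/\Lambda$ and $\tilde d/d<\tilde D/D$.
\item[(b)] The triple $(\lambda,\Lambda,\Lambda)$ is not linked.
\item[(c)] There are $f\in V_\Lambda$ and $g\in V_\lambda$ with $0\ne fg\in V_\lambda$.
\item[(d)] $\Lambda\ge2\lambda$, and $\Lambda$ is self-linked.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) This is the pairwise argument of \cite{Rog,CH}. Take eigenvalues $\lambda<\Lambda$ and distances $d<D$. By \eqref{eq:pair}, $R_{\Lambda/\lambda}$ has the value $\tL/\tl$ at $\lambda$ times every distance, and $R_{D/d}$ has the value $\tilde D/\tilde d$ at $d$ times every eigenvalue. Lemma \ref{lem:shape} gives all the assertions.

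\smallskip
Before proving the other parts we make some preparations. Write
\[
\rho=\tL/\Lambda,\qquad\delta=\frac{\tL-\tl}{\Lambda-\lambda},\qquad\sigma_1=\tilde d/d,\qquad\sigma_2=\tilde D/D .
\]
By (a), $\delta>\rho$ and $(\tilde D-\tilde d)/(D-d)>\sigma_2>\sigma_1$. Some triple of taxa exhibits both distances, since otherwise all $d_{ij}$ would be equal. Let its legs be $a\le b\le c$, so that $d=a+b$, $D=b+c$, and either $b=a$ or $b=c$. If $b=a$, then $a=d/2$ and $\tilde a=\sigma_1a$. If $b=c$, then $a=d-D/2$ and $0\le\tilde a=\sigma_1d-\sigma_2D/2<\sigma_1a$. In both cases
\begin{equation}\label{eq:a}
a>0,\qquad\tilde a\le\sigma_1a .
\end{equation}
We will apply \eqref{eq:triple} at one of the following two pairs of points:
\begin{align*}
y&=\Lambda d+\lambda c,& z&=\Lambda D+\lambda a,&&\text{if $(\lambda,\Lambda,\Lambda)$ is linked;}\\
y&=\lambda D+\Lambda a,& z&=\lambda d+\Lambda c,&&\text{if $(\lambda,\lambda,\Lambda)$ is linked.}
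\end{align*}
For either pair, $z-y=(\Lambda-\lambda)(D-d)>0$, and
\begin{equation}\label{eq:slope}
\frac{\varphi(z)-\varphi(y)}{z-y}=\delta\,\frac{\tilde D-\tilde d}{D-d}>\delta\sigma_2>\rho\sigma_2 .
\end{equation}
It follows that we cannot have both
\begin{equation}\label{eq:forbid}
y>\max(\lambda D,\Lambda d)\quad\text{and}\quad\psi(y)\le\max\big(\psi(\lambda D),\psi(\Lambda d)\big).
\end{equation}
For \eqref{eq:forbid} would put $y$ beyond the peak of $\psi$. It would also give $\psi(y)\le\rho\sigma_2$, and then \eqref{eq:slope} would give $\psi(z)>\psi(y)$.

\smallskip
(b) Suppose $(\lambda,\Lambda,\Lambda)$ is linked, and use the first pair $y,z$. Note that $y>\max(\lambda D,\Lambda d)$. If $b=c$, then $y=\Lambda d+\lambda D/2$ and $\varphi(y)=\varphi(\Lambda d)+\varphi(\lambda D)/2$. So $\psi(y)$ is a weighted mean of $\psi(\Lambda d)$ and $\psi(\lambda D)$, and \eqref{eq:forbid} holds, which is impossible.

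If $b=a$, let $G(x)=\varphi(x)-\sigma_1\delta x$, whose derivative is peaked. We have $G(\lambda d)=G(\Lambda d)$ by \eqref{eq:pair}, and $G(z)>G(y)$ by \eqref{eq:slope}. So $G'$ vanishes at some $\xi\in(\lambda d,\Lambda d)$ and is positive at some point beyond $y$. Consequently $G$ decreases on $[0,\xi]$ and increases on $[\xi,y]$. This gives $G(\lambda d)=G(\Lambda d)\le G(y)$, and then $G(\lambda D)\le G(y)$ because $\lambda d<\lambda D<y$. On the other hand, $y-\lambda D=(2\Lambda-\lambda)a$, so
\[
G(y)-G(\lambda D)=\sigma_1a\big(2\tL-\tl-\delta(2\Lambda-\lambda)\big)=\sigma_1a\Lambda(\rho-\delta)<0,
\]
a contradiction.

\smallskip
(c) Let $U$ be the set of states at which some member of $V_\lambda$ is non-zero. If every product $fg$ with $f\in V_\Lambda$ and $g\in V_\lambda$ were zero, all of $V_\Lambda$ would vanish on $U$. The indicator function of $U$ would then be orthogonal to both eigenspaces, and hence constant. So $U$ would contain every state and $V_\Lambda$ would be zero. Thus some $fg$ is non-zero. It is orthogonal to $\one$, and by (b) to $V_\Lambda$, so it lies in $V_\lambda$.

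\smallskip
(d) By (c) the triple $(\lambda,\lambda,\Lambda)$ is linked, and we use the second pair $y,z$. By \eqref{eq:a}, $y>\lambda D$ and
\[
\varphi(y)=\tl\tilde D+\tL\tilde a\le\psi(\lambda D)\,\lambda D+\psi(\Lambda d)\,\Lambda a .
\]
If $\Lambda<2\lambda$, then also $\Lambda d<\Lambda a+2\lambda b\le y$, so that \eqref{eq:forbid} holds. Hence $\Lambda\ge2\lambda$. The triple of Proposition \ref{prop:triangle} can now be neither $(\lambda,\lambda,\Lambda)$ nor, by (b), $(\lambda,\Lambda,\Lambda)$. It must be $(\Lambda,\Lambda,\Lambda)$.
\end{proof}

\subsection{The fourth taxon}

The configurations that remain are excluded by fourth moments.

\begin{lemma}\label{lem:equal}
If $n\ge4$ and the model is not the 2-state symmetric one, then $T$ has at least two distances.
\end{lemma}

\begin{proof}
Suppose the only distance is $2t$. By Proposition \ref{prop:eqs}(b), $\psi(2\lambda t)=\psi(4\lambda t)$ for each eigenvalue $\lambda$. If there is only one eigenvalue, it is self-linked by Proposition \ref{prop:triangle}, and by \eqref{eq:triple} $\psi$ takes this value a third time at $3\lambda t$. If there are eigenvalues $\lambda<\Lambda$, then the peak $x_0$ of $\psi$ satisfies $2\lambda t<2\Lambda t<x_0<4\lambda t<4\Lambda t$, so that
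\[
\psi(2\lambda t)<\psi(2\Lambda t)=\psi(4\Lambda t)<\psi(4\lambda t).
\]
Both cases are impossible.
\end{proof}

\begin{proof}[Proof of identifiability in Theorem \ref{thm:main} for $\kappa\ge3$]
By Lemma \ref{lem:red} it suffices to derive a contradiction from $\mu\ne\tilde\mu$ when $n=4$. By Lemma \ref{lem:equal}, $T$ has at least two distances.

If $Q$ has a single eigenvalue $\lambda=\Lambda$, it is self-linked by Proposition \ref{prop:triangle}. Choose $f\in V_\Lambda$ with no zero entry, and a non-zero $g\in V_\Lambda$ orthogonal to $f$. Then $0\ne fg\in V_\Lambda$. If $Q$ has more than one eigenvalue, we apply Proposition \ref{prop:two}. In either case $\Lambda$ is self-linked, and there are $f\in V_\Lambda$ and $g\in V_\lambda$ with $0\ne fg\in V_\lambda$.

By Proposition \ref{prop:balanced}, $T$ is a quartet tree whose pendant edges have a common length $a$. Its distances are $d=2a<D$. Let
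\[
G(x)=\varphi(x)-\frac{\tL\tilde a}{\Lambda a}\,x .
\]
By Proposition \ref{prop:eqs}(c), $G$ has the same value at $\lambda D$, $\lambda D+\Lambda a$ and $\lambda D+2\Lambda a$. The peaked function $G'$ therefore has two zeros in $(\lambda D,\lambda D+2\Lambda a)$, and is negative outside this interval. Since $G(0)=0$,
\begin{equation}\label{eq:neg}
G(x)<0\qquad\text{for }0<x\le\lambda D\text{ and for }x\ge\lambda D+2\Lambda a .
\end{equation}
If $\lambda=\Lambda$, this contradicts $G(\Lambda d)=0$. If $\lambda<\Lambda$, then $\Lambda\ge2\lambda$ and $D>2a$ give $\Lambda(D+a)>\lambda D+2\Lambda a$. But $\Lambda$ is self-linked, so by \eqref{eq:triple} and Proposition \ref{prop:two}(a),
\[
G\big(\Lambda(D+a)\big)=\tL D\,\big(\tilde D/D-\tilde d/d\big)>0,
\]
which again contradicts \eqref{eq:neg}.
\end{proof}

\section{Exceptional cases}\label{sec:exc}

\subsection{Two states}

As before, we suppose that $\theta$ and $\tilde\theta$ give the same distribution, with $\mu\ne\tilde\mu$ and $p\ge\tilde p$, and we seek a contradiction.

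\begin{proof}[Proof of identifiability in Theorem \ref{thm:main} for $\kappa=2$, $\bpi\ne(1/2,1/2)$]
Take $n=5$. The only eigenvalue is self-linked by Proposition \ref{prop:triangle}. By Proposition \ref{prop:balanced}, $d_{ij}=d_{kl}$ whenever $i,j,k,l$ are distinct. Any two overlapping pairs of taxa are disjoint from a common third pair, so all $d_{ij}$ are equal. This contradicts Lemma \ref{lem:equal}.
\end{proof}

\begin{proof}[Proof of identifiability in Theorem \ref{thm:main} for the 2-state symmetric model]
Let $Z$ be a set of six taxa, and put $\sigma=\psi(\ell(Z))$. Let $S\subset Z$ be the union of two pairs $P,P'$ separated in $T$. The inequality \eqref{eq:subadd} holds for any rate distributions, and shows that $\psi(\ell(S))$ is at most the larger of $\psi(\ell(P))$ and $\psi(\ell(P'))$. So $\ell(S)$ lies beyond the peak of $\psi$, and
\begin{equation}\label{eq:four}
\ell(S)<\ell(Z)\quad\Longrightarrow\quad\sigma<\psi(\ell(S))\le\max\big(\psi(\ell(P)),\psi(\ell(P'))\big).
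\end{equation}

Divide $Z$ into pairs $P_1,P_2,P_3$ separated in $\tilde T$, and let $S_i=Z\setminus P_i$. Both $\tilde\ell(S_i)$ and $\tilde\ell(P_i)$ are less than $\tilde\ell(Z)$, and by \eqref{eq:even} the same is true without tildes. Thus \eqref{eq:four} gives $\tilde\ell(S_i)>\sigma\ell(S_i)$. As $\sum_i\tilde\ell(S_i)=2\tilde\ell(Z)=2\sigma\ell(Z)$, we obtain
\begin{equation}\label{eq:sum}
\ell(S_1)+\ell(S_2)+\ell(S_3)<2\ell(Z).
\end{equation}
We also obtain
\[
\tilde\ell(P_i)=\tilde\ell(Z)-\tilde\ell(S_i)<\sigma\big(\ell(Z)-\ell(S_i)\big)\le\sigma\ell(P_i).
\]
So $M=\max_i\ell(P_i)$ satisfies $M<\ell(Z)$ and $\psi(M)<\sigma$. It lies before the peak, and $\psi<\sigma$ on $(0,M]$.

Call a pair $P\subset Z$ \emph{short} if $\ell(P)\le M$. If $Z$ is divided into three pairs separated in $T$, then \eqref{eq:four} applies to the union of any two of them, so at most one is short. Hence $\ell(Z)>2M$. A second application of \eqref{eq:four} now shows that
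\begin{equation}\label{eq:short}
\text{no two disjoint short pairs are separated in $T$.}
\end{equation}

Consider the paths in $T$ joining the pairs $P_1,P_2,P_3$. An edge lying on $0,1,2,3$ of them is counted $0,2,2,0$ times, respectively, on the left of \eqref{eq:sum}, and $0,2,0,2$ times on the right. So some edge lies on all three. Write $P_i=\{u_i,v_i\}$, with the $u_i$ on one side of this edge and the $v_i$ on the other. For $i\ne j$,
\[
\ell(\{u_i,u_j\})+\ell(\{v_i,v_j\})\le\ell(P_i)+\ell(P_j)\le2M,
\]
so at least one of the two pairs on the left is short. By \eqref{eq:short} there cannot be short pairs on both sides of the edge. We may therefore assume that all three pairs $\{u_i,u_j\}$ are short. Divide $\{u_1,u_2,u_3,v_1\}$ into pairs $\{u_i,u_j\}$ and $\{u_k,v_1\}$ separated in $T$. The paths from $u_k$ to $v_1$ and to $v_k$ agree until they have crossed the common edge, so the short pairs $\{u_i,u_j\}$ and $P_k$ are separated as well. This contradicts \eqref{eq:short}.
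\end{proof}

\subsection{Too few taxa}

Products of eigenvectors and constants span all functions of the site pattern. To show that two choices with the same $\bpi$ and $Q$ give the same distribution, it is thus enough to compare moments of eigenvectors over all subsets of the taxa.

\begin{proof}[Proof that $n_0$ is best possible in Theorem \ref{thm:main}]
Fix a matrix $Q$ with a single eigenvalue $\lambda$, and let $T$ be a star with all edges of length $t$. By \eqref{eq:starmom}, for $n=3$ and any $\kappa$ the distribution depends only on $L(2\lambda t)$ and $L(3\lambda t)$. For $n=5$ and the 2-state symmetric model it depends only on $L(2\lambda t)$ and $L(4\lambda t)$. In both cases these two numbers are continuous functions of $(p,\alpha,t)$. By invariance of domain, no continuous map from an open subset of $\R^3$ to $\R^2$ is injective.

It remains to treat $\kappa=2$, $\bpi\ne(1/2,1/2)$ and $n=4$. Fix $p>\tilde p$ and $\alpha$, and take $\tilde\alpha$ so small that $H(1)>0$ in \eqref{eq:H}. Then $\varphi'$ has a peak $x_0\in(0,\infty)$ and tends to $0$ at infinity. Let $0<a<x_0/4$ and $\tilde a=\varphi(2a)/2$. The difference $\varphi(D+a)-\varphi(D)$ exceeds $\tilde a$ at $D=2a$, by convexity, and tends to $0$ as $D\to\infty$. Choose $D>2a$ at which it equals $\tilde a$, and let $\tilde D=\varphi(D)>2\tilde a$. Then
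\begin{equation}\label{eq:match}
L(2a)=\tilde L(2\tilde a),\qquad L(D)=\tilde L(\tilde D),\qquad L(D+a)=\tilde L(\tilde D+\tilde a).
\end{equation}
At some point of $(D,D+a)$ we have $\varphi'=\tilde a/a<\varphi'(2a)$. That point lies beyond $x_0$, so $\varphi(D+2a)<\tilde D+2\tilde a$. By convexity on $[0,x_0]$, $\varphi(4a)>4\tilde a$. These inequalities say that $L(D+2a)>\tilde L(\tilde D+2\tilde a)$ and $L(4a)<\tilde L(4\tilde a)$, so for some $\nu>0$,
\begin{equation}\label{eq:match4}
L(4a)+\nu^2L(D+2a)=\tilde L(4\tilde a)+\nu^2\tilde L(\tilde D+2\tilde a).
\end{equation}

Choose $\bpi$ with $(\pi_2-\pi_1)/\sqrt{\pi_1\pi_2}=\nu$. This determines $Q$ and its eigenvalue $\lambda$, and the eigenvector $f=(\sqrt{\pi_2/\pi_1},-\sqrt{\pi_1/\pi_2})$ satisfies $f^2=\one+\nu f$. Let $T$ be the tree $12|34$ with pendant lengths $a/\lambda$ and internal length $(D-2a)/\lambda$, and define $\tilde T$ in the same way from $\tilde a$ and $\tilde D$. The moments of $f$ over two or three taxa agree by \eqref{eq:match}. By \eqref{eq:quartmom}, the moments over all four are the two sides of \eqref{eq:match4}.
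\end{proof}

\section{Identifiability for finite mixtures}\label{sec:mix}

Let $\mathcal M_m$ be the family of rate distributions in Theorem \ref{thm:mix}. It contains the discretized $\Gamma$+I distributions with $m-1$ Gamma classes. For $m\ge3$ such a distribution determines $p$, its mass at zero, and then $\alpha$ by Lemma \ref{lem:gamma}.

We have no precise description of $\varphi$ for this family, but a bound on its number of inflection points will be enough. To get one we use Wilkie's theorem \cite{Wilkie} that the real field with exponentiation is o-minimal, in the following form \cite[Chapter 3]{vdD}. If $W\subset\R^s\times\R$ is first-order definable using $+,\cdot,<$ and $\exp$, then each fiber $W_\omega\subset\R$ is a finite union of points and intervals, and the sizes of the finite fibers are bounded independently of $\omega$.

\begin{lemma}\label{lem:grid}
There is an integer $k=k(m)\ge2$ such that, if $\mu\ne\tilde\mu$ lie in $\mathcal M_m$, then there are no sets $\mathcal X,\mathcal Y\subset\R$ of size $k+1$, with $\mathcal X+\mathcal Y\subset I$, such that on $\mathcal X\times\mathcal Y$ the function $\varphi(x+y)$ is a function of $x$ plus a function of $y$.
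\end{lemma}

\begin{proof}
Each of $L,\tilde L$ is a sum of at most $m$ terms of the form $w(1+\beta x)^{-\alpha}$ or $we^{-rx}$. So the graph of $\varphi$, and hence the zero set of $\varphi''$ in the interior of $I$, is definable jointly in $x$ and the parameters of $\mu$ and $\tilde\mu$. If this zero set contained an interval, analyticity would give $\varphi(x)=x$ on $I$, then $L=\tilde L$, and so $\mu=\tilde\mu$. It therefore has fewer than $k$ elements, for some $k$ depending only on $m$.

If $\mathcal X=\{x_0<\dots<x_k\}$ and $\mathcal Y=\{y_0<\dots<y_k\}$ were as described, we would have
\[
\int_{x_{i-1}}^{x_i}\int_{y_{i-1}}^{y_i}\varphi''(x+y)\,dy\,dx=0\qquad(1\le i\le k).
\]
Then $\varphi''$ would vanish somewhere in each of the $k$ disjoint intervals $(x_{i-1}+y_{i-1},\,x_i+y_i)$.
\end{proof}

Call a sequence of distinct taxa, relabeled $1,\dots,l$, a \emph{comb} for $T$ if there are real numbers $A_i,B_i$ with $d_{ij}=A_i+B_j$ for all $i<j$. Subsequences of a comb are combs, and so is its reversal, with $A$ and $B$ exchanged.

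\begin{lemma}\label{lem:comb}
For every $l$, any two trees on the same sufficiently large set of taxa have a common comb of length $l$ in which each of the sequences $(A_i)$, $(B_i)$ for the first tree is constant or has distinct terms.
\end{lemma}

\begin{proof}
Given $l'$, a tree with enough leaves has either a vertex of valence at least $l'$ or a path through $l'$ internal vertices. In both cases we can find a path, possibly a single vertex, and leaves $1,\dots,l'$ attached to it by edge-disjoint paths, of lengths $h_i$, at positions $s_1\le\dots\le s_{l'}$. Then $d_{ij}=(h_i-s_i)+(h_j+s_j)$ for $i<j$, so these leaves form a comb.

Take a long comb for $T$, and among its taxa a long comb for $\tilde T$. By the Erd\H os--Szekeres theorem, the two orders agree or are opposite on a large subset, which is then a common comb. Finally, any long sequence has a long subsequence that is constant or has distinct terms. We apply this first to $(A_i)$ and then to $(B_i)$. The number of taxa required at each step depends only on $l$.
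\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
Let $k=k(m)$, and let $N(m)$ be the number of taxa needed in Lemma \ref{lem:comb} for $l=4k$. Suppose $\theta,\tilde\theta$ give the same distribution and $\mu\ne\tilde\mu$, and restrict to the comb. Let $i$ range over $\{2,\dots,k+2\}$ and $j$ over $\{k+4,\dots,2k+4\}$, and put $h=k+3$. In each of three cases we contradict Lemma \ref{lem:grid}.

\smallskip\noindent\textbf{Case 1: neither $(A_i)$ nor $(B_i)$ is constant.} By \eqref{eq:pair}, $\varphi(\lambda A_i+\lambda B_j)=\tl\tilde A_i+\tl\tilde B_j$. We take $\mathcal X=\{\lambda A_i\}$ and $\mathcal Y=\{\lambda B_j\}$.

\smallskip\noindent\textbf{Case 2: both are constant.} There is only one distance $2t$. By Proposition \ref{prop:eqs}(b) we may take $\mathcal X=\mathcal Y=\{0,2\lambda t,\dots,2k\lambda t\}$.

\smallskip\noindent\textbf{Case 3: exactly one is constant.} Reversing the comb if necessary, we have $d_{uv}=D_v$ for all $u<v$, with the $D_v$ distinct. By \eqref{eq:pair}, $\tilde d_{uv}=\tilde D_v$ also depends only on $v$. The taxa $1,i,j$ have legs $D_i/2$, $D_i/2$, $D_j-D_i/2$, and similarly in $\tilde T$. Outside the 2-state symmetric model, take a linked triple and order it so that $\lambda_3$ is smallest. By \eqref{eq:triple},
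\[
\varphi\big(\tfrac12(\lambda_1+\lambda_2-\lambda_3)D_i+\lambda_3D_j\big)=\tfrac12(\tl_1+\tl_2-\tl_3)\tilde D_i+\tl_3\tilde D_j .
\]
The coefficients of $D_i$ and $D_j$ are positive, so this provides $\mathcal X$ and $\mathcal Y$.

In the 2-state symmetric model, the three pairings of $\{1,i,h,j\}$ have total lengths $D_i+D_j$, $D_h+D_j$ and $D_h+D_j$. In a tree the largest of the three sums occurs at least twice, so the first is a smallest one. Hence $\ell(\{1,i,h,j\})=\lambda(D_i+D_j)$, and likewise in $\tilde T$. By \eqref{eq:even}, $\varphi(\lambda D_i+\lambda D_j)=\lambda\tilde D_i+\lambda\tilde D_j$, which again provides $\mathcal X$ and $\mathcal Y$.

\smallskip
Thus $\mu=\tilde\mu$, and Lemma \ref{lem:red} completes the proof.
\end{proof}

\section{Open problems}\label{sec:open}

Theorem \ref{thm:main} determines the numbers of taxa for which GTR+$\Gamma$+I has non-identifiable parameters, but it does not list those parameters. On three taxa, Proposition \ref{prop:two} confines them to three classes: those with a single eigenvalue, those with three equal edge lengths, and those with exactly two distances and two eigenvalues for which $\Lambda\ge2\lambda$ and $(\lambda,\Lambda,\Lambda)$ is not linked. We do not know whether the last class contains a non-identifiable point.

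The most useful improvement of Theorem \ref{thm:mix} would be a realistic value of $N(m)$. The equal-edge star in the 2-state symmetric model yields only $\lfloor n/2\rfloor$ values of $L$, so $N(m)$ must grow at least linearly. It would be interesting to know whether linear growth is enough, and in particular how many taxa are needed for the discretized $\Gamma$+I model with the customary four classes.

\end{document}
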